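# The Price of a Missing Constraint: Unconstrained Maximum Likelihood in One-Bit Matrix Completion

Claude

*Autonomous unpublished manuscript*

One-bit matrix completion asks for an $n\times n$ matrix of rank $r$ with bounded entries, given about $D$ binary responses per row. Nuclear-norm penalized maximum likelihood attains the minimax mean squared error $r/D$, up to a logarithm, when the entries of the estimate are constrained to be bounded. This constraint is often dropped in computation. We determine whether the guarantee survives.

For the logistic link it does not. For $3\le r\le\sqrt D$, the worst-case error of the unconstrained estimator is $r/\sqrt D$, up to a factor $\log^2 n$. The lower bound holds even when an oracle tunes the penalty. Consistency therefore requires more than order $r^2n$ observations, where about $rn$ suffice with the constraint. Clipping the output does not restore the minimax rate. For the probit link the answer is the opposite: the unconstrained estimator is minimax optimal up to logarithms.

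## 1. INTRODUCTION

Much of what is recorded about preferences is binary: a user likes a film, a legislator supports a bill, a student answers a question correctly. A common model gives each pair a latent score, passes the score through a link function, and assumes that the matrix of scores has low rank. Estimating this matrix from a random sample of responses is called *one-bit matrix completion*.

The usual estimator minimizes the negative log likelihood plus a nuclear norm penalty. Its analysis uses a bound on the entries twice: as an assumption on the true matrix, and as a constraint on the estimate. The assumption excludes matrices that hide in a few unobserved entries. The constraint is less welcome. It requires the bound to be known, it complicates singular value thresholding, and it is absent from matrix factorization with weight decay.

It is tempting to regard the constraint as a convenience for the analyst. We show that this view is wrong for the logistic link and right for the probit link. The difference lies in the tails. The logistic loss grows linearly, so the estimator can afford to misfit a small block of entries badly if doing so lowers the nuclear norm. The probit loss grows quadratically, which makes this trade unprofitable.

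### 1.1. Related Work

*Estimators with an Entrywise Constraint.* Negahban and Wainwright [2012] and Klopp [2014] obtained nearly minimax rates for constrained least squares. Davenport et al. [2014] introduced one-bit matrix completion. Klopp et al. [2015] proved the rate $r\log n/D$ for the constrained likelihood estimator, with entries sampled with replacement, and a minimax lower bound of order $r/D$. The analysis of general Lipschitz losses by Alquier et al. [2019] also constrains the entries.

*Estimators without One.* Koltchinskii et al. [2011] avoid the constraint by changing the squared loss, using the known sampling distribution. Chen et al. [2020] analyze unconstrained least squares under assumptions on incoherence, condition number and signal strength. Closest to our question, Davenport et al. [2014] bound the squared Hellinger error of the fitted probabilities by $O(\sqrt{r/D})$ with no entrywise constraint. Their bound on the matrix itself uses the constraint. To our knowledge, the rate of the unconstrained estimator over bounded low-rank matrices was unknown for both links.

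*Techniques.* Our lower bounds turn the mechanism of robust PCA [Candès et al. 2011] against the estimator, which comes to treat correct observations as outliers. Our upper bound uses leave-one-out problems, as do Chen et al. [2020], and counts large singular values of a gradient, as McRae [2024] does under restricted isometry. We do not show that the leave-one-out solutions are close to the full solution. Our sampling lemma combines the PAC-Bayesian change of measure [McAllester 1999] with scale-by-scale random approximation in the manner of Haviv and Regev [2017].

### 1.2. Contributions

We establish four results.

— A single matrix forces error of order $\min\{1,r/\sqrt D\}$ on the unconstrained logistic estimator, for all penalties at once.

— An upper bound of order $r\log^2n/\sqrt D$ holds for every bounded matrix of rank $r$.

— After clipping, or on the probability scale, the error can still be of order $r^{1.26}/D$.

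— The unconstrained probit estimator has error $O(r\log^2n/D)$, with no assumption on singular values or singular vectors.

## 2. PROBLEM STATEMENT AND ESTIMATOR

Let $\mathcal M(r,\alpha)$ be the set of $n\times n$ matrices of rank at most $r$ with entries in $[-\alpha,\alpha]$. Fix $M\in\mathcal M(r,\alpha)$. Each pair $(i,j)$ belongs to the sample $\Omega$ independently with probability $p$. For $(i,j)\in\Omega$ we observe an independent label $y_{ij}\in\{\pm1\}$ with
$$\mathbb P(y_{ij}=1)=f(M_{ij}).$$
The link $f$ is either the logistic function $\sigma(x)=1/(1+e^{-x})$ or the Gaussian distribution function $\Phi$.

*Estimator.* Put $\ell=-\log f$ and $\mathcal L(X)=\sum_{\Omega}\ell(y_{ij}X_{ij})$. For $\lambda>0$, let $\widehat X$ be any solution of
$$\text{minimize}\quad F(X)=\mathcal L(X)+\lambda\|X\|_*\quad\text{over }X\in\mathbb R^{n\times n}.\tag{1}$$
Its error is $\mathrm{MSE}(\widehat X)=\|\widehat X-M\|_F^2/n^2$.

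*Conventions.* Write $D=pn$ and $L=\log n$. We assume throughout that $D\ge L^5$ and that $n$ is large enough in terms of $\alpha$. The positive constants $c,C$ depend only on $\alpha$ and may change between lines. "With high probability" means with probability at least $1-n^{-5}$. The spectral norm is $\|\cdot\|$, and $X_i$ is row $i$ of $X$.

## 3. MAIN RESULTS

Three features of the problem govern the bounds.

— *Rank.* The number of free parameters per row is of order $r$.

— *Observations per row.* The benchmark error is $r/D$.

— *Link.* The tails of $\ell$ decide whether the benchmark is met.

THEOREM 3.1. *Let $f=\sigma$, $r\ge3$ and $\alpha\ge\alpha_0$, where $\alpha_0$ is an absolute constant. There is $M\in\mathcal M(r,\alpha)$ such that, with high probability, for all $\lambda>0$ and all solutions of (1),*
$$\mathrm{MSE}(\widehat X)\ge c\min\{1,\ r/\sqrt D\}.$$

THEOREM 3.2. *Let $f=\sigma$, $M\in\mathcal M(r,\alpha)$ and $\lambda\ge CL^2\sqrt D$. With high probability, every solution of (1) satisfies*
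$$\mathrm{MSE}(\widehat X)\le Cr\lambda/D.$$
*The smallest such $\lambda$ gives $\mathrm{MSE}(\widehat X)\le CrL^2/\sqrt D$.*

THEOREM 3.3. *Let $f=\sigma$, $2\le r\le D^{1/30}$ and $C\sqrt D\le\lambda\le D^{0.55}$. There is $M\in\mathcal M(r,\alpha)$, not depending on $\lambda$, such that with high probability every solution of (1) satisfies*
$$\frac1{n^2}\,\#\{(i,j): M_{ij}=0,\ |\widehat X_{ij}|\ge1\}\ \ge\ c\,\frac{r^{\log_34}}{D}.$$
*Hence the same lower bound holds for the mean squared error of $\widehat X$ clipped to $[-\alpha,\alpha]$, and for that of $\sigma(\widehat X)$ as an estimate of $\sigma(M)$.*

THEOREM 3.4. *Let $f=\Phi$, $M\in\mathcal M(r,\alpha)$ and $\lambda\ge CL\sqrt D$. With high probability, every solution of (1) satisfies*
$$\mathrm{MSE}(\widehat X)\le Cr\lambda^2/D^2.$$
*The smallest such $\lambda$ gives $\mathrm{MSE}(\widehat X)\le CrL^2/D$.*

## 4. PROOF OF THE LOGISTIC RATE

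Define $E=\widehat X-M$, $G=\nabla\mathcal L(\widehat X)$, $\Xi=\nabla\mathcal L(M)$ and $h(s)=\min\{s^2,|s|\}$.

We use the following bound of Bandeira and van Handel [2016, Cor. 3.12 and Rem. 3.13]. If an $n\times n$ matrix $N$ has independent centered entries, bounded by 2 and of variance at most $p$, then with absolute constants
$$\mathbb P(\|N\|>C\sqrt D+s)\le 2ne^{-cs^2}.\tag{2}$$
By (2) and Chernoff's bound, we may assume that $\|\Xi\|\le C\sqrt D$ and that each row and column has between $D/2$ and $2D$ observations.

Write $\widehat X=UV^T$, where $U,V\in\mathbb R^{n\times n}$ hold the singular vectors scaled by the square roots of the singular values. Their rows are $u_i$ and $v_j$. The matrix $W$ stacks $U$ on $V$, so $\|W\|_F^2=2\|\widehat X\|_*$. Optimality means $-G/\lambda\in\partial\|\widehat X\|_*$, which gives
$$\|G\|\le\lambda,\qquad GV=-\lambda U,\qquad G^TU=-\lambda V.$$
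By convexity $-s\ell'(s)\le\ell(0)-\ell(s)\le1$. Therefore
$$\lambda\|u_i\|^2=-\langle G_i,\widehat X_i\rangle\le2D,\tag{3}$$
and likewise for columns. All rows of $W$ thus have squared norm at most $\beta=\max\{\alpha,2D/\lambda\}$.

For a reference matrix $X^\circ$, define
$$\mathcal B(X^\circ)=\mathcal L(\widehat X)-\mathcal L(X^\circ)-\langle\nabla\mathcal L(X^\circ),\widehat X-X^\circ\rangle.$$
This is a sum of nonnegative terms over $\Omega$. The $(i,j)$ term is at least $c\,h(\widehat X_{ij}-X^\circ_{ij})$ whenever $|X^\circ_{ij}|\le\alpha$. If $\|\nabla\mathcal L(X^\circ)\|\le\lambda/4$, then $F(\widehat X)\le F(X^\circ)$ implies
$$\mathcal B(X^\circ)+\tfrac34\lambda\|\widehat X\|_*\le\tfrac54\lambda\|X^\circ\|_*.\tag{4}$$
Note also that $\|M\|_*\le\alpha n\sqrt r$.

The argument rests on four lemmas, proved in Sec. 8.

LEMMA 4.1. *Let $M=M_0+M_1$, where the summands occupy disjoint rows and disjoint columns and $M_1$ has rank $2q$. For every $X$ and every $S\in\partial\|X\|_*$,*
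$$\langle S,M_1\rangle\ge\|M_1\|_*-4\sqrt q\,\|X-M\|_F.$$

LEMMA 4.2. *Let $\Omega'$ contain each $(i,j)$ independently with probability $\pi_{ij}$. Fix $\beta>0$, a matrix $M$ with entries in $[-\beta,\beta]$, and $Z\in\mathbb R^{2n\times n}$. The following holds with probability at least $1-n^{-10}$, simultaneously for all $W=\binom UV\in\mathbb R^{2n\times n}$ with squared row norms at most $\beta$. With $E=UV^T-M$, each of the sums*
$$\sum_{\Omega'}(E_{ij})_+^2\qquad\text{and}\qquad\sum_{i,j}\pi_{ij}(E_{ij})_+^2$$
*is at most $C$ times the other, plus $C(\beta L^2\|W-Z\|_F^2+\beta^2L)$. The same statement holds for negative parts.*

LEMMA 4.3. *With probability at least $1-n^{-9}$ the following holds. For every $\mu\ge CL^2\sqrt D$, every matrix $N$ supported on $\Omega$ with entries in $[-1,1]$ has at most $Cp\|N\|_F^2/\mu^2$ singular values exceeding $\mu$.*

LEMMA 4.4. *Let $f=\sigma$. There is a constant $\tau\ge\alpha$ with the following property. Condition on $\Omega$, with at most $2D$ observations in row $i$, and on the labels outside row $i$. Fix a subspace $\mathcal V\subseteq\mathbb R^n$. With conditional probability at least $1-n^{-10}$, every $x$ with $\|x\|\le n^2$ satisfies*
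$$\sum_j\ell'(y_{ij}x_j)\,s_j\ \ge\ c\sum_j(-s_j-\tau)_+-CL(1+\dim\mathcal V)-C\sqrt D\,\mathrm{dist}(x,\mathcal V).$$
*Here $s_j=y_{ij}(x_j-M_{ij})$, and the sums run over the observations in row $i$.*

Apply Lemma 4.2 to positive parts on the observations labelled $-1$, and to negative parts on those labelled $+1$. Both sets have inclusion probabilities at least $cp$. Hence, for a fixed $Z$, with probability at least $1-2n^{-10}$,
$$p\|E\|_F^2\le C\sum_\Omega(-y_{ij}E_{ij})_+^2+C\big(\beta L^2\|W-Z\|_F^2+\beta^2L\big).\tag{5}$$

PROOF (THEOREM 3.1). Let $Y$ be the matrix of labels, with zeros off $\Omega$. By (2) we may assume $\|Y-\mathbb EY\|\le C_0\sqrt D$, where $C_0\ge1$ is absolute. Set
$$\epsilon=(20C_0)^{-2},\quad \alpha_0=\log(1/\epsilon),\quad s_0=4(\alpha+1),\quad c_0=\min\Big\{\epsilon,\ \frac{\ell(s_0)-\ell(s_0+1)}{s_0+1}\Big\}.$$

*The matrix.* Let $q$ be the largest power of 4 not exceeding $\min\{(r-1)/2,\sqrt D\}$. Put
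$$a=\Big\lfloor\frac{c_0n}{8\sqrt D}\Big\rfloor,\qquad b=\Big\lfloor\frac{\epsilon n}{2q}\Big\rfloor,\qquad t=\frac\alpha4\sqrt{qab}.$$
Then $a\le b$. Choose disjoint subsets of $\{1,\dots,n\}$: $q$ *small cells* of size $a$ and $q$ *large cells* of size $b$. They cover at most $\epsilon n$ indices. Let $A,B\in\mathbb R^{n\times q}$ have as columns the indicators of the small and large cells, normalized to unit length.

There are orthogonal $q\times q$ matrices $H_1,H_2$ such that $H_1$, $H_2$ and $H_1H_2^T$ all have entries $\pm q^{-1/2}$. For $q=4$, take the normalized Sylvester–Hadamard matrix and $I-J/2$, where $J$ denotes an all-ones matrix. In general, take tensor powers. Define
$$M_1=t\,(2AH_2^TB^T+2BH_1A^T+4BH_1H_2^TB^T),\qquad K=tAA^T.$$
Let $M_0$ equal $\alpha$ where both indices lie outside the cells, and zero elsewhere. Set $M=M_0+M_1$. The nonzero entries of $M_1$ have magnitude $\alpha/2$ or $\alpha\sqrt{a/b}$, and $M$ has rank $2q+1$. So $M\in\mathcal M(r,\alpha)$.

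In the orthonormal frames $(A,BH_1)$ and $(A,BH_2)$, the matrices $M_1$ and $M_1+K$ are
$$t\begin{pmatrix}0&2\\2&4\end{pmatrix}\otimes I_q\qquad\text{and}\qquad t\begin{pmatrix}1&2\\2&4\end{pmatrix}\otimes I_q.$$
Their nuclear norms are $4\sqrt2\,qt$ and $5qt$. Adding $K$ thus lowers the penalty.

*Penalties $\lambda\ge c_0\sqrt D$.* The matrix $K$ has $qa^2$ nonzero entries, each equal to $t/a$. Since $pa^2\ge cn$, we may assume that at most $2pqa^2$ of them are observed. The matrix $G$ is supported on $\Omega$ with entries in $[-1,1]$. So $S=-G/\lambda$ satisfies
$$|\langle S,K\rangle|\le 2pqat/\lambda\le qt/4.$$
Using $\|S\|\le1$ and Lemma 4.1,
$$5qt\ \ge\ \langle S,M_1+K\rangle\ \ge\ 4\sqrt2\,qt-4\sqrt q\,\|E\|_F-qt/4.$$
Hence $\|E\|_F^2\ge qt^2/100\ge cqn^2/\sqrt D$, as claimed.

*Penalties $\lambda<c_0\sqrt D$.* The expected number of labels equal to $-1$ is at most $(2\epsilon+e^{-\alpha})nD\le3\epsilon nD$. We may assume there are at most $4\epsilon nD$. Let $T$ equal $-1$ at those positions and $1$ elsewhere. Then
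$$\|T\|_*\le n+\sqrt n\,\|T-J\|_F\le5\sqrt\epsilon\,n\sqrt D.$$
Let $\kappa=\langle Y,\widehat X\rangle/|\Omega|$ be the average margin. Jensen's inequality and $F(\widehat X)\le F(sT)$ give, for every $s\ge0$,
$$|\Omega|\,\ell(\kappa)+\lambda\|\widehat X\|_*\le|\Omega|\,\ell(s)+\lambda s\|T\|_*.$$
Take $s=s_0+1$. Since $\lambda\|T\|_*/|\Omega|\le c_0$, we get $\ell(\kappa)\le\ell(s_0)$, so $\kappa\ge s_0$. Next take $s=\kappa$ to get $\|\widehat X\|_*\le\kappa\|T\|_*$. Since $\|\mathbb EY\|_F\le D$,
$$\frac{\kappa nD}2\le\langle Y,\widehat X\rangle\le D\|\widehat X\|_F+C_0\sqrt D\,\kappa\|T\|_*\le D\|\widehat X\|_F+\frac{\kappa nD}4.$$
Thus $\|\widehat X\|_F\ge(\alpha+1)n$, and $\mathrm{MSE}(\widehat X)\ge1$. $\square$

The first case used only $|G_{ij}|\le1$. It applies to every $\alpha>0$ and every convex 1-Lipschitz loss, including the Huber, quantile and hinge losses. Also, the leverage scores of $M$ are at most $1/a$. When $r$ is of order $\sqrt D$, the error is therefore bounded away from zero although $M$ has a bounded incoherence parameter.

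PROOF (THEOREM 3.2). We show that each fitted row lies near a small subspace that does not depend on its labels. This controls the large errors row by row.

*Leaving out a row.* Fix $i$. Let $X'$ solve (1) with the observations in row $i$ deleted, and let $G'$ be the gradient of the reduced loss at $X'$. By strict convexity of $\ell$, the matrix $G'$ does not depend on the choice of $X'$. Let $\mathcal V_i$ be the span of the right singular vectors of $G'$ with singular value above $\lambda/2$. It is determined by $\Omega$ and the labels outside row $i$.

Let $\Xi^-$ and $G^-$ be $\Xi$ and $G$ with row $i$ set to zero. Then $\|\Xi^-\|\le\lambda/4$. The matrix $N=G'-\Xi^-$ equals $\sigma(X')-\sigma(M)$ on the remaining observations and vanishes elsewhere. Inequality (4) for the reduced problem gives $\|N\|_F^2\le C\lambda n\sqrt r$. By Weyl's inequality and Lemma 4.3 with $\mu=\lambda/4$,
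$$\dim\mathcal V_i\le C\sqrt r\,D/\lambda.\tag{6}$$

The reduced loss is convex, so $\langle G^--G',\widehat X-X'\rangle\ge0$. Moreover $\langle G',X'\rangle=-\lambda\|X'\|_*$ and $\|G^-\|\le\lambda$, so $\langle G'-G^-,X'\rangle\le0$. With (3), these give
$$\langle G',\widehat X\rangle\le\langle G^-,\widehat X\rangle=-\lambda\|\widehat X\|_*+\lambda\|u_i\|^2.$$
Let $P_i$ project onto $\mathcal V_i^\perp$. Completing the square in $U$ and using $\|G'\|\le\lambda$,
$$\begin{aligned}\lambda\|u_i\|^2&\ge\frac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big)+\langle U,G'V\rangle\\&\ge\frac{\lambda^2\|V\|_F^2-\|G'V\|_F^2}{2\lambda}\ \ge\ \frac{3\lambda}8\|P_iV\|_F^2.\end{aligned}$$
Since $\widehat X_i=Vu_i$, we conclude that
$$\mathrm{dist}(\widehat X_i,\mathcal V_i)\le2\|u_i\|^2.\tag{7}$$

*Large errors.* Define $e_{ij}=(-y_{ij}E_{ij}-\tau)_+$ on $\Omega$, and let $e_i$ be its sum over row $i$. We have $\|\widehat X_i\|\le\beta\sqrt n\le n^2$. Lemma 4.4, together with (6), (7) and the assumption on $\lambda$, yields
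$$\langle G_i,E_i\rangle\ge c\,e_i-C\sqrt r\,\lambda-\frac\lambda2\|u_i\|^2.$$
By (3), the left side equals $-\lambda\|u_i\|^2-\langle G_i,M_i\rangle$. Hence
$$c\,e_i+\frac\lambda2\|u_i\|^2\le|\langle G_i,M_i\rangle|+C\sqrt r\,\lambda.\tag{8}$$
A union bound gives (8) for all rows, and its analogue for all columns.

Let $P$ project onto the row space of $M$. Then
$$\sum_i\langle G_i,M_i\rangle^2\le\alpha^2n\|GP\|_F^2\le\alpha^2nr\lambda^2.$$
Square (8), keep the cross term on the left, and sum over $i$. This gives
$$\sum_ie_i\|u_i\|^2\le Cnr\lambda,$$
and the same holds for columns. Because $\tau\ge\alpha$, we have $e_{ij}\le|\widehat X_{ij}|\le\|u_i\|^2+\|v_j\|^2$. Therefore $\sum_\Omega e_{ij}^2\le Cnr\lambda$.

*All errors.* By (4) with $X^\circ=M$,
$$\sum_\Omega\min\{E_{ij}^2,\tau^2\}\le C\lambda n\sqrt r,\qquad\|W\|_F^2\le Cn\sqrt r.$$
It follows that $\sum_\Omega(-y_{ij}E_{ij})_+^2\le Cnr\lambda$. Now apply (5) with $Z=0$. Since $\beta L^2\le\lambda$ and $\beta\le n$, we obtain $p\|E\|_F^2\le Cnr\lambda$. $\square$

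## 5. CLIPPING DOES NOT RESTORE THE RATE

The matrix $K$ above has few nonzero entries, so one might hope to repair the damage by clipping. To defeat this, we let $K$ fill a larger block with a sign pattern of small spectral norm. We use the folklore fact that a Hadamard matrix of order $4^k$ is the sign pattern of a matrix of rank $3^k$.

PROOF (THEOREM 3.3). Let $k$ be maximal with $2\cdot3^k\le r$. Put $\rho=3^k$ and $q=4^k$, so that $cr^{\log_34}\le q\le D^{0.05}$. The matrix $\Pi=(I_4-J/4)^{\otimes k}$ is an orthogonal projection of rank $\rho$. Its entries have magnitude between $1/q$ and $1$. Its sign pattern is $(2I_4-J)^{\otimes k}$, which has norm $\sqrt q$.

Define cells and frames $A,B$ as before, now with
$$a=\lfloor n/\sqrt{qD}\rfloor,\qquad b=\lfloor n/(2q)\rfloor,\qquad t=\tfrac\alpha4\sqrt{ab}.$$
The *corner* is the set of $(qa)^2$ positions with both indices in small cells. Define
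$$R=\tfrac15(A+2B)\Pi(A+2B)^T,\qquad X^\star=5tR,\qquad M=X^\star-tA\Pi A^T.$$
Here $R$ is an orthogonal projection of rank $\rho$, and $M$ is $X^\star$ with its corner set to zero. Thus $M\in\mathcal M(r,\alpha)$. Every corner entry of $X^\star$ has magnitude at least
$$\theta=t/(qa)\ge cD^{0.18}.$$
We show that $\widehat X$ follows $X^\star$ on the corner. Write $E^\star=\widehat X-X^\star$.

*The gradient at $X^\star$ is small.* Let $\Gamma=\nabla\mathcal L(X^\star)$. Its mean vanishes off the corner. On the corner it equals $\frac p2\mathrm{sign}(X^\star_{ij})$, up to an error $pe^{-\theta}$. Hence $\|\mathbb E\Gamma\|\le pa\sqrt q\le\sqrt D$. By (2) we may assume $\|\Gamma\|\le\lambda/10$.

Now (4) gives $\|E^\star\|_*\le C\rho t$. It also bounds the sum of $h(E^\star_{ij})$ over the observations off the corner by $C\lambda\rho t$.

The function $h$ is 2-Lipschitz and $h(0)=0$. Apply symmetrization and contraction [Ledoux and Talagrand 1991, Thm. 4.12] to moments of order $L$, as in Davenport et al. [2014], and then use (2). With probability at least $1-n^{-10}$, the observed sum differs from its mean by at most $C\sqrt D\rho t$, uniformly over the nuclear norm ball of radius $C\rho t$. Thus
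$$\mathcal H:=\sum_{\text{off corner}}h(E^\star_{ij})\le C\lambda\rho t/p.\tag{9}$$

*A subgradient.* Let $\Lambda=I-\frac12BA^T$. If $x$ is supported on the small cells, then $R\Lambda x=0$ and $\|\Lambda x\|^2\le\frac54\|x\|^2$. Put
$$Q_0=\lambda R+R\Gamma+\Gamma R-R\Gamma R.$$
Let $N$ equal $\frac{\lambda}{10qa}\mathrm{sign}(E^\star)-Q_0$ on the corner and zero elsewhere. The corner of $R$ has norm $1/5$, so $\|N\|\le(0.1+0.2+0.3)\lambda$. Set $Q=Q_0+\Lambda N\Lambda^T$. The matrix
$$Q-\Gamma-\lambda R=\Lambda N\Lambda^T-(I-R)\Gamma(I-R)$$
is annihilated by $R$ on both sides and has norm at most $0.85\lambda$. Hence $Q\in\partial F(X^\star)$, and so $\langle Q,E^\star\rangle\le0$. On the corner, $Q$ equals $\frac\lambda{10qa}\mathrm{sign}(E^\star)$. Also $\|Q\|_F\le C\lambda\sqrt\rho$.

We next bound the entries of $Q$. The matrices $\lambda R$, $R\Gamma R$, $R\,\mathbb E\Gamma$ and $(\mathbb E\Gamma)R$ have norm at most $\lambda$, and their row and column spaces lie in the span of $A$ and $B$. So their entries are at most $\lambda/a$ on the corner and $\lambda/\sqrt{ab}$ off it.

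The rows of $R$ have squared norm at most $1/a$ and entries at most $1/a$, and $pa\ge L$. By Bernstein's inequality, we may assume that all entries of $R(\Gamma-\mathbb E\Gamma)$ and $(\Gamma-\mathbb E\Gamma)R$ are at most
$$C\sqrt{pL/a}\le C\sqrt L\,\lambda/\sqrt{ab}.$$
The entries of $N$ are therefore at most $C\sqrt L\,\lambda/a$. The rows of $BA^T$ have $\ell_1$ norm at most $\sqrt{a/b}$. Consequently $|Q_{ij}|\le C\sqrt L\,\lambda/t$ off the corner.

*Conclusion.* In $\langle Q,E^\star\rangle\le0$, split the terms off the corner according to whether $|E^\star_{ij}|\le1$. With (9) and $\zeta=\lambda/(pt)\le CD^{-0.16}$,
$$\frac1{qa}\sum_{\text{corner}}|E^\star_{ij}|\le C\Big(\sqrt{\rho\mathcal H}+\frac{\sqrt L\,\mathcal H}t\Big)\le C\rho t\big(\sqrt\zeta+\sqrt L\,\zeta\big)\le\frac t4.$$
The last step uses $\rho\le D^{1/30}$ and $\sqrt L\le D^{0.1}$. The average of $|E^\star_{ij}|$ over the corner is thus at most $\theta/4$. At least half of the corner entries then satisfy $|\widehat X_{ij}|\ge\theta/2\ge1$. Finally, $(qa)^2\ge cqn^2/D$. $\square$

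## 6. THE PROBIT LINK NEEDS NO CONSTRAINT

We use two known inequalities. With $|X|=(X^TX)^{1/2}$, Araki and Yamagami [1981] show that
$$\big\||X|-|X'|\big\|_F\le\sqrt2\,\|X-X'\|_F.\tag{10}$$
Suppose $W$ has been multiplied on the right by an orthogonal matrix so as to minimize $\|W-Z\|_F$, and let $\Delta=W-Z$. Ge et al. [2017, Lemma 6] show that
$$\|\Delta\Delta^T\|_F^2\le2\|WW^T-ZZ^T\|_F^2.\tag{11}$$

PROOF (THEOREM 3.4). Form $Z$ from $M$ as $W$ was formed from $\widehat X$, and align $W$ with $Z$ as in (11). Write
$$WW^T-ZZ^T=\Delta\Delta^T+N,\qquad N=Z\Delta^T+\Delta Z^T.$$
The blocks of $WW^T-ZZ^T$ are $|\widehat X^T|-|M^T|$, $E$, $E^T$ and $|\widehat X|-|M|$. So (10) and (11) give $\|N\|_F\le C\|E\|_F$. As $N$ has rank at most $2r$, we get $\|N\|_*\le C\sqrt r\|E\|_F$. Taking the trace and the off-diagonal block,
$$\|\widehat X\|_*-\|M\|_*\ge\tfrac12\|\Delta\|_F^2-\tfrac12\|N\|_*,\qquad\|E\|_*\le\|\Delta\|_F^2+\|N\|_*.$$
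Since $\|\Xi\|\le\lambda/4$, the inequality $F(\widehat X)\le F(M)$ yields
$$\mathcal B(M)+\frac\lambda4\|\Delta\|_F^2\le C\lambda\sqrt r\,\|E\|_F.$$

For the probit link, $\ell''$ is continuous and positive and tends to 1 at $-\infty$. So $\ell''\ge c$ on $(-\infty,\alpha]$, and
$$\mathcal B(M)\ge c\sum_\Omega(-y_{ij}E_{ij})_+^2.$$
This is the step that fails for the logistic link. Combining with (5),
$$cp\|E\|_F^2+\Big(\frac\lambda4-C\beta L^2\Big)\|\Delta\|_F^2\le C\lambda\sqrt r\,\|E\|_F+C\beta^2L.$$
The assumption on $\lambda$ makes the bracket nonnegative and gives $\beta^2L\le\lambda^2$. Hence $\|E\|_F^2\le Cr\lambda^2/p^2$. $\square$

## 7. CONCLUSION

Whether one-bit matrix completion needs an entrywise constraint depends on the link. The probit estimator is nearly minimax without it. The logistic estimator loses a factor $\sqrt D$, up to logarithms, and no choice of penalty recovers it. Clipping does not restore the minimax rate either. We have not determined the exact rate of the clipped estimator, nor whether the logarithms in our upper bounds can be removed.

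## 8. PROOFS OF PRELIMINARY LEMMAS

PROOF (LEMMA 4.1). Let $P$ project onto the row space of $M_1$. Then $MP=M_1$, $\mathrm{tr}(|M|P)=\|M_1\|_*$ and $\|P\|_F=\sqrt{2q}$. Every $S\in\partial\|X\|_*$ satisfies $S^TX=|X|$ and $\|S\|\le1$. By (10),
$$\langle S,M_1\rangle=\mathrm{tr}(|X|P)-\langle SP,X-M\rangle\ge\|M_1\|_*-(\sqrt2+1)\sqrt{2q}\,\|X-M\|_F.\qquad\square$$

PROOF (LEMMA 4.2). Rescale so that $\beta=1$. Then $|E_{ij}|\le2$. Let $\nu(t)$ count the pairs in $\Omega'$ with $E_{ij}\ge t$, and let $\bar\nu(t)=\sum\pi_{ij}\mathbf 1\{E_{ij}\ge t\}$.

Fix a power of two $t\in[1/n,2]$ and put $m=\lceil CL/t^2\rceil$. Let $\mathcal Q_W$ be the law of $x=(x^1,\dots,x^m)$, where $x^l=Wg^l+\tilde g^l$ and all $g^l,\tilde g^l$ are independent standard Gaussian vectors. Conditioning on the $g^l$ shows that
$$\mathrm{KL}(\mathcal Q_W\|\mathcal Q_Z)\le\tfrac m2\|W-Z\|_F^2.$$
Define
$$\mathcal A(x)=\Big\{(i,j):\ \frac1m\sum_lx^l_ix^l_{n+j}-M_{ij}\ge t\Big\}.$$
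Under $\mathcal Q_W$, each product has mean $\langle u_i,v_j\rangle$. Its factors are centered Gaussians of variance at most 2, so it is subexponential with an absolute constant. By Bernstein's inequality, the average is within $t/2$ of its mean with probability at least $1-n^{-2}$. Thus
$$\mathbf 1\{E_{ij}\ge2t\}-n^{-2}\le\mathcal Q_W\big((i,j)\in\mathcal A\big)\le\mathbf 1\{E_{ij}\ge t/2\}+n^{-2}.\tag{12}$$

Write $\pi(\mathcal A)=\sum_{\mathcal A}\pi_{ij}$. Let $\chi(x)$ be either of
$$|\mathcal A\cap\Omega'|-2\pi(\mathcal A)\qquad\text{and}\qquad\tfrac12\pi(\mathcal A)-|\mathcal A\cap\Omega'|.$$
For fixed $x$, independence gives $\mathbb E_{\Omega'}e^{\chi(x)}\le1$. By Fubini's theorem and Markov's inequality, with probability at least $1-n^{-10}$ we have $\mathbb E_{\mathcal Q_Z}e^\chi\le n^{11}$ for both choices of $\chi$ and all $O(L)$ values of $t$. This event does not involve $W$. On it, the Donsker–Varadhan inequality gives
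$$\mathbb E_{\mathcal Q_W}\chi\le\mathrm{KL}(\mathcal Q_W\|\mathcal Q_Z)+11L$$
for all $W$. Together with (12), this yields
$$\nu(2t)\le2\bar\nu(t/2)+CL\big(\|W-Z\|_F^2/t^2+1\big),$$
and the same inequality with $\nu$ and $\bar\nu$ exchanged.

Multiply by $t^2$ and sum over $t$. The dyadic sums are comparable to the two sums in the statement, apart from entries below $4/n$, which contribute at most 16. This proves the claim for positive parts. For negative parts, change the signs of $U$, $M$ and the top half of $Z$. $\square$

PROOF (LEMMA 4.3). Assume the bound $2D$ on row and column counts. Assume also the conclusion of Lemma 4.2 for $\Omega'=\Omega$, $M=0$, $Z=0$ and $\beta=1$, for both signs.

Suppose $N$ has $k\ge1$ singular values above $\mu$. Let $x_i,z_j\in\mathbb R^k$ be the rows of the corresponding left and right singular vector matrices, and set $T_{ij}=\langle x_i,z_j\rangle$. Then
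$$\mu k\le\langle N,T\rangle,\qquad\|T\|_F^2=\sum_i\|x_i\|^2=\sum_j\|z_j\|^2=k.$$
For integers $a,b\ge0$, let $I_a=\{i:2^{-a-1}<\|x_i\|\le2^{-a}\}$ and $m_a=\sum_{I_a}\|x_i\|^2$. Define $I'_b$ and $m'_b$ in the same way from the $z_j$. Write $N_{ab}$ and $T_{ab}$ for the restrictions to $I_a\times I'_b$.

If $b-a\ge1+\log_2\sqrt D$, then $|T_{ij}|\le\|x_i\|^2/\sqrt D$ on the block. These blocks contribute at most $2\sqrt D\,k$ to $\langle N,T\rangle$ in total. The same holds with $a$ and $b$ exchanged.

For any other nonempty block, apply Lemma 4.2 to the rows $2^ax_i$ for $i\in I_a$ and $2^bz_j$ for $j\in I'_b$, with all other rows zero. This gives
$$\sum_{\Omega\cap(I_a\times I'_b)}T_{ij}^2\le Cp\|T_{ab}\|_F^2+CL^24^{-a-b}(|I_a|+|I'_b|).$$
We also have $\|N_{ab}\|_F^2\le2D\min\{|I_a|,|I'_b|\}$, $4^{-a}|I_a|\le4m_a$ and $4^{-b}|I'_b|\le4m'_b$. By Cauchy–Schwarz,
$$|\langle N_{ab},T_{ab}\rangle|\le C\sqrt p\,\|N_{ab}\|_F\|T_{ab}\|_F+CL\sqrt D\,(m_a+m'_b).$$
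Each $a$ and each $b$ occurs in $O(L)$ of these blocks. Summing,
$$\mu k\le C\sqrt{pk}\,\|N\|_F+CL^2\sqrt D\,k.$$
The last term is at most $\mu k/2$, and the claim follows. $\square$

PROOF (LEMMA 4.4). Put $\gamma=\sigma(-\alpha)$, $\tau_0=(1+e^\alpha)/\gamma^2$ and $\tau=\tau_0/\gamma$. For $w=x_j-M_{ij}$ and $s=y_{ij}w$, the $j$th summand on the left is
$$\varphi_j(w)=-s\,\sigma(-y_{ij}M_{ij}-s).$$
This function is $C$-Lipschitz and satisfies $|\varphi_j(w)|\le|w|$. It is at least $\gamma|s|$ when $s\le0$, and at least $-e^\alpha$ when $s>0$. Let $\psi_j=\min\{\varphi_j,\tau_0\}$. Then
$$\varphi_j(w)\ge\psi_j(w)+\gamma(-s-\tau)_+,\qquad|\psi_j(w)|\le C\min\{|w|,1\}.\tag{13}$$

If $|w|\le\tau_0$, no truncation occurs, and averaging over the label gives
$$\mathbb E\psi_j(w)=w\big(\sigma(M_{ij}+w)-\sigma(M_{ij})\big)\ge cw^2.$$
If $|w|>\tau_0$, then $s<0$ with probability at least $\gamma$, so $\mathbb E\psi_j(w)\ge\gamma^2\tau_0-e^\alpha=1$. In both cases $\mathbb E\psi_j(w)^2\le C\,\mathbb E\psi_j(w)$. Since $\psi_j$ is bounded, $\mathbb Ee^{-c\psi_j(w)}\le1$ for a small enough constant $c$. For fixed $z\in\mathbb R^n$ and $\eta>0$, independence then gives
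$$\mathbb P\Big(\sum_j\psi_j(z_j-M_{ij})\le-\eta\Big)\le e^{-c\eta}.$$

The ball of radius $n^2$ in $\mathcal V$ has a $1/n$-net of size at most $(3n^3)^{\dim\mathcal V}$. With probability at least $1-n^{-10}$, the sum is therefore at least $-CL(1+\dim\mathcal V)$ at every net point. The sum is $C\sqrt D$-Lipschitz in $z$, and every $x$ with $\|x\|\le n^2$ lies within $\mathrm{dist}(x,\mathcal V)+1/n$ of the net. Inequality (13) completes the proof. $\square$
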